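# The price of fast descent steps in the improved Goldstein line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Besides Goldstein steps, the line search `CLS` of Neumaier & Kimiaei accepts fast steps, which gain more than the linear model predicts. We study the worst case cost of this relaxation over all acceptable steps along straight search paths in Euclidean space. The objective function is bounded below, and its curvature lies between $-KL$ and $L$. The iteration bound for Goldstein steps does not involve $K$, while the known bound for `CLS` contains a factor $K$.

We show that the factor really needed changes at two explicit values $\delta_1<\delta_2$ of the constant $\delta$ in the angle condition. For $\delta\le\delta_1$, the factor $K$ is necessary, already in the plane. For $\delta>\delta_2$, it can be dropped. In between, the worst case factor is unbounded but $K^{o(1)}$ in each fixed dimension $n\ge2$. If the dimension is unrestricted, it lies there between two powers of $K$ with exponents in $]0,1[$, and at $\delta=\delta_2$ it has the exact order $\log K/\log\log K$.

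**Keywords** Unconstrained optimization · line search · negative curvature · lower complexity bounds

**AMS Subject Classification:** primary 90C30; secondary 90C60.

## 1 Introduction

A descent method for the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1}$$

moves from an iterate $x_j$ with function value $f_j$ and gradient $g_j$ to $x_{j+1}=x_j+s_j$. The direction of the step is usually restricted by the **bounded angle condition**

$$-g_j^Ts_j\ge\delta\|g_j\|\,\|s_j\|>0,\tag{2}$$

where $0<\delta\le1$. Goldstein [7] controls the length of the step by keeping the **Goldstein quotient** $\mu_j:=(f_{j+1}-f_j)/g_j^Ts_j$ in a compact subinterval of $]0,1[$.

The line search `CLS` of Neumaier & Kimiaei [10] asks only for the **sufficient descent condition** (**SDC**)

$$\mu_j|\mu_j-1|\ge\beta,\tag{3}$$

where $\beta\in\,]0,\frac14[$ is fixed. A step satisfying (3) is either a **Goldstein step**, with $\mu_j(1-\mu_j)\ge\beta$, or a **fast step**, with

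$$\mu_j\ge\mu_+:=\tfrac12\big(1+\sqrt{1+4\beta}\big).$$

Fast steps are admitted in [10] to make the line search cheaper where $f$ is strongly nonconvex. We ask what they cost in iterations, and hence in gradient evaluations, in just this situation.

Let the curvature of $f$ lie between $-KL$ and $L$, where $K\ge1$, and put $\Delta:=f_0-\inf f$. Goldstein steps reach a gradient norm below $\varepsilon$ within $L\Delta/(2\beta\delta^2\varepsilon^2)$ iterations, however large $K$ is. The SDC is efficient in the sense of Warth & Werner [13], but with respect to the Lipschitz constant $KL$ of the gradient. The iteration bound in the proof of [10, Theorem 4] is therefore $K$ times larger.

The dependence of such bounds on $\varepsilon$ is well understood. Cartis, Sampaio & Toint [5] obtained the order $\varepsilon^{-2}$ for gradient-related methods. This order is sharp for steepest descent with Goldstein steps by Cartis, Gould & Toint [4, Theorem A.1], and for general methods in high dimension by Carmon et al. [3]. Like ours, these examples depend on $\varepsilon$; Gratton, Sim & Toint [8] showed that this is unavoidable. Rotaru, Glineur & Patrinos [11] separated the upper from the lower curvature bound for the gradient method with prescribed step sizes. These results do not decide whether the factor $K$ is needed for the SDC.

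**What is new.** Let $C_n(K)$ be the smallest constant such that every method satisfying (2) and (3) in $\mathbb R^n$ needs at most $C_n(K)L\Delta\varepsilon^{-2}$ iterations. Put $C_\infty(K):=\sup_nC_n(K)$ and

$$\delta_1:=\frac1{\sqrt{1+4\beta}},\qquad\delta_2:=\frac2{1+\sqrt{1+4\beta}}.\tag{4}$$

For the default value $\beta=0.02$ of [10], these are the cosines of about $15.8^\circ$ and $11.3^\circ$. For the Euclidean norm and $K\to\infty$ we prove the following bounds, with exponents $0<\sigma_1\le\sigma_2<1$ depending on $\beta$ and $\delta$.

| | $C_n(K)$ for fixed $n\ge2$ | $C_\infty(K)$ | Theorems |
|---|---|---|---|
| $\delta>\delta_2$ | $O(1)$ | $O(1)$ | 3 |
| $\delta=\delta_2$ | $O(\log K/\log\log K)$ | $\Theta(\log K/\log\log K)$ | 3, 6 |
| $\delta_1<\delta<\delta_2$ | $\Omega(\log K)$ and $K^{o(1)}$ | $\Omega(K^{\sigma_1})$ and $O(K^{\sigma_2})$ | 1, 4, 5, 6 |
| $\delta\le\delta_1$ | $\Theta(K)$ | $\Theta(K)$ | 1 |

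- For $n\ge2$, the order in $K$ of the bound in [10] can be improved iff $\delta>\delta_1$. The dependence on $K$ can be removed iff $\delta>\delta_2$.
- As $\delta\to0$, even the constant $K/(2\beta\delta^2)$ of [10] is asymptotically attained in the plane (Theorem 1).
- For nonsmooth functions with only an upper curvature bound, the SDC still forces small gradients if $\delta>\delta_1$. If $\delta<\delta_1$, it permits convergence to a nonstationary point (Theorem 2).

The examples behind the table are runs of `CLS` itself, provided that its initial step sizes may be as short as the reciprocal Lipschitz constant suggests (Section 5). For $\delta_1<\delta<\delta_2$ we do not determine the exact order of growth.

## 2 Fast descent steps

This section fixes the notation, collects the basic inequalities, and gives the planar examples from which both thresholds arise. The norm is always Euclidean. Except in Theorem 2, we assume:

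**(C)** The function $f$ is continuously differentiable and bounded below, and there are constants $L>0$, $K\ge1$ such that for all $x,y$,

$$-\frac{KL}2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac L2\|y-x\|^2.$$

### 2.1 Runs

A **run** of length $N\ge1$ is a sequence $x_0,\dots,x_N$ such that (2), (3) and $\|g_j\|\ge\varepsilon$ hold for $j<N$. Thus $C_n(K)$ is the supremum of $N\varepsilon^2/(L\Delta)$ over all $L,\varepsilon>0$, all $f$ on $\mathbb R^n$ satisfying (C), and all runs. It is nondecreasing in $n$ and $K$.

All our lower bounds are obtained with $L\Delta/\varepsilon^2\to\infty$, so they are not caused by an initial transient. Unless stated otherwise, implied constants depend only on $\beta$ and $\delta$.

We write

$$h_j:=-g_j,\qquad a_j:=f_j-f_{j+1}>0,\qquad u_j:=s_j/a_j.$$

The vector $u_j$ is the **velocity** of the iterates when time is measured by the decrease of $f$. The upper bound in (C) gives

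$$h_j^T(x_i-x_j)\le f_j-f_i+\frac L2\|x_i-x_j\|^2.\tag{5}$$

Applied with $x=x_j$ and $y=x_j-g_j/L$, it gives

$$\|g_j\|^2\le2L\Delta,\quad\text{hence}\quad L\Delta/\varepsilon^2\ge\tfrac12.\tag{6}$$

The thresholds (4) enter through the numbers

$$c:=\mu_+\delta,\qquad q:=\frac{1+\delta}{2\mu_+\delta}.$$

We have $c=\delta/\delta_2$, and $q<1$ iff $\delta>\delta_1$.

**Proposition 1** *Suppose that step $j$ satisfies (2) and (3).*

*(i) A Goldstein step has $a_j\ge2\beta\delta^2\|g_j\|^2/L$. A fast step has $a_j\ge2\beta\delta^2\|g_j\|^2/(KL)$.*

*(ii) A fast step satisfies*

$$\delta\|h_j\|\,\|u_j\|\le h_j^Tu_j\le1/\mu_+,\tag{7}$$

*and (7) implies*

$$\|u_j\|\le\frac1{c\|h_j\|},\qquad(h_j^Tv)(v^Tu_j)\le q\|v\|^2\quad\text{for all }v.\tag{8}$$

*(iii) A fast step satisfies $\|g_{j+1}\|^2\ge c^2\|g_j\|^2-La_j$.*

*Proof* (i) This is the argument of [10, Theorem 2] with the two signs kept apart. Put $\nu:=h_j^Ts_j$. By (3), $\beta\nu^2\le a_j|\mu_j-1|\nu$. By (C), $|\mu_j-1|\nu$ is at most $\frac L2\|s_j\|^2$ if $\mu_j<1$, and at most $\frac{KL}2\|s_j\|^2$ if $\mu_j>1$. Now use (2).

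(ii) Since $h_j^Tu_j=1/\mu_j$, we get (7) and the first part of (8). For $v\ne0$, the matrix $2vv^T/\|v\|^2-I$ is orthogonal. This yields the inequality of Buzano [2],

$$2(h_j^Tv)(v^Tu_j)\le\|v\|^2\big(\|h_j\|\,\|u_j\|+h_j^Tu_j\big).$$

By (7), the right hand side is at most $2q\|v\|^2$.

(iii) By (5), $h_{j+1}^Tu_j\ge1-\frac L2a_j\|u_j\|^2$. With $z:=u_j/\|u_j\|^2$ we obtain

$$\|h_{j+1}\|^2\ge2h_{j+1}^Tz-\|z\|^2\ge\|u_j\|^{-2}-La_j,$$

and (8) gives the claim. □

Summing (i) gives the bound $C_\infty(K)\le K/(2\beta\delta^2)$ of [10].

### 2.2 Zigzagging across a ridge

Zigzagging in a convex valley is a familiar cause of failure; see Wolfe [14] and Asl & Overton [1]. We use the concave counterpart $f(z,y)=-z-r|y|$, with $r>0$. For $\Lambda>0$ and $0<\rho<1/r$, the step

$$s=(1+\Lambda)\big(|y|/\rho,\,-y\big)\tag{9}$$

replaces $y\ne0$ by $-\Lambda y$. The cosine of its angle with the negative gradient and its Goldstein quotient are

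$$\frac{1-r\rho}{\sqrt{(1+r^2)(1+\rho^2)}}\qquad\text{and}\qquad\frac{1+r\rho\,(\Lambda-1)/(\Lambda+1)}{1-r\rho}.\tag{10}$$

For the **symmetric choice** $r=\rho=\sqrt{(1-\delta)/(1+\delta)}$, the cosine is $\delta$ and the quotient is

$$M(\Lambda):=\frac{\Lambda+\delta}{\delta(\Lambda+1)}.$$

Note that $M(1)=q\mu_+$, and $M(\Lambda)\to\mu_+/c$ as $\Lambda\to\infty$.

Our examples are sums of two univariate functions. We define them on a rectangle that contains the iterates, with slopes of modulus at most 1 at the ends. Outside, we let the derivative of each summand go linearly to zero at the rate $L$ and then stay zero. This preserves the curvature bounds and lowers the infimum by at most $1/L$.

**Theorem 1** *(i) If $\delta\le\delta_1$, then for all $n\ge2$ and $K\ge1$,*

$$\Big(1-\frac{\delta^2}{\delta_1\delta_2}\Big)\frac K{2\beta\delta^2}\le C_n(K)\le\frac K{2\beta\delta^2}.$$

*(ii) If $\delta<\delta_2$, then $C_2(K)=\Omega(\log K)$.*

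*Proof* Let $f(z,y)=-z+\psi(y)$, where $\psi'(y)=-ry$ for $|y|\le1$ and $\psi'(y)=-r\operatorname{sign}y$ for $1\le|y|\le Y$. The formulas (10) hold for steps between points with $1\le|y|\le Y$. We start at $(0,1)$.

(i) Take $Y=\Lambda=1$ and $r\rho=1-1/\mu_+$, so that the Goldstein quotient is $\mu_+$. The cosine in (10) equals $\delta_1$ for $r=\rho$ and tends to zero as $r\to0$. Hence it equals $\delta$ for some $r\le\rho$.

Condition (C) holds with $L=r/K$. Then $N$ steps (9) form a run with $\varepsilon^2=1+r^2$ and $2N/\rho\le\Delta\le2N/\rho+1/L$. Since $\beta=\mu_+(\mu_+-1)$, we have $\beta\delta^2=r\rho/((1+r^2)(1+\rho^2))$. Letting $N\to\infty$ gives

$$C_2(K)\ge\frac{K(1+r^2)\rho}{2r}=\frac K{2\beta\delta^2}\Big(1-\frac1{1+\rho^2}\Big).$$

Finally,

$$\frac1{1+\rho^2}=\delta^2\mu_+^2(1+r^2)\le\delta^2\mu_+^2(1+r\rho)=\frac{\delta^2}{\delta_1\delta_2}.$$

(ii) Use the symmetric choice, fix $\Lambda\ge2$ with $M(\Lambda)\ge\mu_+$, and let $Y=\Lambda^{2m}$. On $[Y,3Y]$, let $\psi'$ interpolate linearly the values $-r,\,-16/r,\,r$ at $Y,\,2Y,\,3Y$. Continue $\psi'$ with period $4Y$. The curvature bounds in (C) hold with $L=32/(rY)$ and every $K\ge Y$.

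After $2m$ fast steps (9) we have $y=Y$. Now take the steepest descent step $s=(3Y+1)(1/r,1)$. Its predicted decrease is at most $8Y/r$. Its actual decrease is at least $(3Y+1)/r+16Y/r-rY\ge16Y/r$, so it is fast. It ends at $y=4Y+1$, where the cycle starts again on the next ridge.

Perform $R$ cycles, and restrict $y$ to $[-Y,(4R+1)Y]$ in the rectangle. Then $N>2mR$, we may take $\varepsilon=1$, and $L\Delta=\Theta(R)$. Hence $C_2(K)=\Omega(m)$ for $K\ge\Lambda^{2m}$. □

The threshold $\delta_1$ also governs convergence when there is no lower curvature bound. This case includes pointwise minima of finitely many functions with Lipschitz continuous gradients.

**Theorem 2** *Let $f$ be bounded below on $\mathbb R^n$ and let $f-\frac L2\|\cdot\|^2$ be concave. Let $x_0,x_1,\dots$ be an infinite sequence of points of differentiability satisfying (2) and (3).*

*(i) If $\delta>\delta_1$, then $\inf_j\|g_j\|=0$.*

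*(ii) If $\delta<\delta_1$, there is such an example in the plane in which $\|g_j\|$ is constant and the iterates converge to a point near which $\partial f/\partial z=-1$.*

*Proof* (i) The inequality (5), the gradient bound in (6), and the parts of Proposition 1 not involving $K$ remain valid. Suppose that $\|g_j\|\ge\varepsilon$ for all $j$. Since $\sum a_j<\infty$, all but finitely many steps are fast. By (8), the velocities are bounded, so $x_j$ converges to a point $\widehat x$.

Let $b$ be the point of least norm in the convex hull of the limit points of the bounded sequence $h_j$. Put $v_i:=(\widehat x-x_i)/(f_i-f(\widehat x))$. Letting $j\to\infty$ in (5) gives $\liminf_ib^Tv_i\ge1$. In particular, $b\ne0$.

The minimality of $b$ gives $\liminf_jh_j^Tb\ge\|b\|^2$. Hence $\limsup_jb^Tu_j\le q<1$ by (8). This is a contradiction, since $v_i$ is an average of the $u_j$ with $j\ge i$.

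(ii) Use the unsmoothed ridge with the symmetric choice. Since $M(1)>\mu_+$, some $\Lambda<1$ has $M(\Lambda)\ge\mu_+$. The steps (9) then shrink geometrically. Choose the rectangle so that the iterates and their limit lie in its interior. □

## 3 Upper complexity bounds

### 3.1 Small angles

**Theorem 3** *(i) If $\delta>\delta_2$, then $C_\infty(K)\le(2+1/\beta)/(c^2-1)$.*

*(ii) If $\delta=\delta_2$, then $C_\infty(K)=O(\log K/\log\log K)$.*

*Proof* Every step satisfies

$$\|g_{j+1}\|^2\ge c^2\|g_j\|^2-La_j/\beta.\tag{11}$$

For fast steps this follows from Proposition 1(iii). For Goldstein steps, the right hand side is negative by Proposition 1(i), since $\mu_+^2<2$.

(i) Summing (11) and using (6) gives $(c^2-1)N\varepsilon^2\le(2+1/\beta)L\Delta$.

(ii) Now $c=1$ and $\delta=1/\mu_+>\frac12$. Put $E:=L\Delta/\varepsilon^2$ and

$$d_j:=\|g_{j+1}\|^2-\|g_j\|^2+2La_j/\beta,\qquad\theta_j:=\frac{a_{j-1}}{a_{j-1}+a_j}.$$

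By (11) and (6), $d_j\ge La_j/\beta$ and $\sum d_j=O(L\Delta)$. We claim that

$$\theta_j\varepsilon^2=O(d_{j-1}+d_j)\quad\text{for }1\le j<N.\tag{12}$$

Let $\zeta:=L(a_{j-1}+a_j)/\|g_{j-1}\|^2$. If one of the steps $j-1,j$ is a Goldstein step, or $\zeta>1-\delta$, or $\|g_j\|>2\|g_{j-1}\|$, then $d_{j-1}+d_j=\Omega(\varepsilon^2)$ and (12) holds.

Otherwise, scale $f$ so that $\|g_{j-1}\|=1$, and hence $\varepsilon\le1$. Proposition 1 gives $\|u_{j-1}\|\le1$ and $\|u_j\|^2\le1/(1-\zeta)\le1+2\zeta\le2$. By (5) and (7),

$$h_j^T(u_{j-1}-u_j)\ge1-\zeta/2-\delta,$$

so $\|u_{j-1}-u_j\|\ge(1-\delta)/4$.

Apply (5) to the gradient at $x_{j+1}$ and the points $x_j$, $x_{j-1}$. It shows that the inner products of $h_{j+1}$ with $u_j$ and with $\theta_ju_{j-1}+(1-\theta_j)u_j$ are at least $1-\zeta$. The midpoint $z$ of these two vectors satisfies

$$\|z\|^2\le1+2\zeta-\tfrac14\theta_j\|u_{j-1}-u_j\|^2.$$

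Therefore

$$\|g_{j+1}\|^2\ge2h_{j+1}^Tz-\|z\|^2\ge1-4\zeta+\theta_j(1-\delta)^2/64.$$

Since $2/\beta>4$, this proves (12). Thus $\sum\theta_j=O(E)$.

Put $\Lambda:=\sqrt{\log K}$, with $K$ large. There are $O(\Lambda E)$ indices with $a_j<\Lambda a_{j-1}$, and at most $E$ indices with $a_j>\varepsilon^2/L$. Only $O(E)$ indices have $a_j<a_{j-1}$, so the sequence $a_j$ splits into $O(E)$ nondecreasing pieces. Since $a_j\ge2\beta\delta^2\varepsilon^2/(KL)$, each piece contains $O(\log K/\log\Lambda)$ indices with $\Lambda a_{j-1}\le a_j\le\varepsilon^2/L$. Altogether, $N=O\big(E(\Lambda+\log K/\log\Lambda)\big)$. □

### 3.2 Chains

Over a short range of function values, all steps are fast and $f$ is almost concave along the run. We isolate this situation.

Let $0<\zeta<1$. A **$\zeta$-chain** is a finite sequence of points $(t_j,x_j,h_j)$ with $h_j\ne0$ and increasing **times** $t_j$, subject to two conditions. First, (7) holds for all but the last index, where now $a_j:=t_{j+1}-t_j$ and $u_j:=(x_{j+1}-x_j)/a_j$. Second,

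$$h_j^T(x_i-x_j)\le t_i-t_j+\zeta|t_i-t_j|\quad\text{for all }i,j.\tag{13}$$

Consecutive points of a $\zeta$-chain form a $\zeta$-chain. The definition is invariant under shifts of time and under the scalings $(t,x,h)\mapsto(\alpha t,\alpha x/\gamma,\gamma h)$ with $\alpha,\gamma>0$. We call a chain **$K$-bounded** if $t_j\in[0,K[$, $a_j\ge1$ and $1\le\|h_j\|\le K$ throughout.

**Lemma 1** *If every $K$-bounded $\zeta$-chain in $\mathbb R^n$ has at most $m$ points, then*

$$C_n(K)\le(2+1/\xi)(m+1),\qquad\xi:=\min(\beta\delta^2,2c^2\zeta).$$

*Proof* Group the indices $j<N$ of a run by the integer part of $L(f_0-f_j)/(\xi\varepsilon^2)$. By (6), there are at most $(2+1/\xi)L\Delta/\varepsilon^2$ groups. By Proposition 1(i), the steps within a group are fast. For $i,j$ in one group, (8) therefore gives

$$\frac L2\|x_i-x_j\|^2\le\frac{L(f_i-f_j)^2}{2c^2\varepsilon^2}\le\zeta|f_i-f_j|.$$

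By (5), the group is a $\zeta$-chain with times $-f_j$.

Measure gradients in units of $\varepsilon$ and time in units of $2\beta\delta^2\varepsilon^2/(KL)$, starting from zero. Then $t_j\in[0,K[$, and $a_j\ge\|h_j\|^2\ge1$ by Proposition 1(i). Without its last point, the group is $K$-bounded. □

### 3.3 A bound independent of the dimension

If $q<1$, a relatively short step lowers the average speed of the iterates, and only relatively long steps can restore it. The set of times must therefore have gaps on many scales. Such sets are small, as in the theory of mean porosity of Koskela & Rohde [9]. Our estimate (15) below is a one-sided discrete form of the exponential integrability of the Marcinkiewicz integral; cf. Zygmund [15].

**Theorem 4** *If $\delta_1<\delta<\delta_2$, then $C_\infty(K)=O(K^{\sigma_2})$ for some $\sigma_2<1$.*

*Proof* Choose $\zeta$ such that $\overline q:=q/(1-\zeta)<1$. Put $\Gamma:=1/(c(1-\zeta))>1$ and

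$$\varphi(\theta):=(1-\theta)^2+2\overline q\,\theta(1-\theta)+\Gamma^2\theta^2.$$

For $\sigma\in\,]0,1[$, let $p:=(1-\sigma)/(1-\overline q)$ and

$$F(\theta):=\max_{0\le s\le\theta}(1-s)^{\sigma-1}\varphi(s)^p\qquad(0\le\theta<1).$$

The function $F$ is nondecreasing, and $1\le F(\theta)\le\Gamma^{2p}(1-\theta)^{\sigma-1}$. The logarithm of the maximized expression is $1-\sigma$ times a fixed function with value $0$ and derivative $-2$ at $s=0$. Hence $F=1$ on an interval $[0,\theta_0]$ with $\theta_0>0$ independent of $\sigma$. By dominated convergence, we can fix $\sigma<1$ so close to 1 that

$$\omega:=\int_0^1\frac{F(\theta)-1}{\theta^2}\,d\theta<1.\tag{14}$$

*A weighted sum.* For a chain with times $t_0<\dots<t_m$ and for $i<m$, put

$$\theta_{ij}:=\frac{a_j}{t_{j+1}-t_i}\quad(i<j<m),\qquad P_i:=\prod_{i<j<m}F(\theta_{ij}).$$

Since $\theta_{ik}\le\theta_{jk}$ for $i<j<k$, telescoping the product gives

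$$P_i\le1+\sum_{i<j<m}\big(F(\theta_{ij})-1\big)P_j.$$

The monotonicity of $F$ also gives

$$\sum_{i<j}a_i\big(F(\theta_{ij})-1\big)\le\int_{-\infty}^{t_j}\Big(F\Big(\frac{a_j}{t_{j+1}-t}\Big)-1\Big)dt=\omega a_j.$$

Multiplying the first inequality by $a_i$ and summing, we obtain from (14) that

$$\sum_{i<m}a_iP_i\le\frac{t_m-t_0}{1-\omega}.\tag{15}$$

*Average velocities.* Let $v_{ij}:=(x_j-x_i)/(t_j-t_i)$ for $i<j$. By (13), $h_j^Tv_{ij}\ge1-\zeta$. For $j<m$, (8) then gives $\|u_j\|\le\Gamma\|v_{ij}\|$ and $v_{ij}^Tu_j\le\overline q\|v_{ij}\|^2$. Since $v_{i,j+1}=(1-\theta_{ij})v_{ij}+\theta_{ij}u_j$, we get

$$\|v_{i,j+1}\|^2\le\varphi(\theta_{ij})\|v_{ij}\|^2.$$

Assume for the moment that

$$\|h_m\|\le2\|h_i\|\quad\text{for all }i.\tag{16}$$

From $\|v_{im}\|\ge(1-\zeta)/\|h_m\|$ and $\|v_{i,i+1}\|\le1/(c\|h_i\|)$ we find $\prod_j\varphi(\theta_{ij})\ge(2\Gamma)^{-2}$. Moreover, $\prod_j(1-\theta_{ij})=a_i/(t_m-t_i)$. Hence

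$$a_iP_i\ge(2\Gamma)^{-2p}a_i^\sigma(t_m-t_i)^{1-\sigma}.$$

*Counting.* Let the chain be $K$-bounded, so that $a_i\ge1$. Apply (15) to the final part consisting of the points with $t_m-t_i<2^{l+1}$. It shows that only $O(2^{l\sigma})$ points have $2^l\le t_m-t_i<2^{l+1}$. Summing over $l$, a $K$-bounded chain satisfying (16) has $O(K^\sigma)$ points.

In an arbitrary $K$-bounded chain, group the indices $j$ by the integer part of $\log_2\min_{k\ge j}\|h_k\|$. There are at most $1+\log_2K$ groups, each consisting of consecutive indices. At the last index $j$ of a group the minimum is attained for $k=j$, so each group satisfies (16). Lemma 1 now gives the theorem for any $\sigma_2\in\,]\sigma,1[$. □

### 3.4 Fixed dimension

**Theorem 5** *If $\delta>\delta_1$, then $C_n(K)=O(K^\eta)$ for every $n$ and every $\eta>0$, with an implied constant depending also on $n$ and $\eta$.*

*Proof* We use induction on the dimension of an affine subspace that nearly contains the small gradients. Let $\underline h$ be the least of the norms $\|h_j\|$ in a chain. For $0<\rho\le1$, call the chain **$(k,\rho)$-flat** if there is an affine subspace $H$ of dimension at most $k$ such that every $h_j$ with $\|h_j\|\le\underline h/\rho$ has distance at most $\rho\underline h$ from $H$. No chain is $(-1,\rho)$-flat, and every chain is $(n,\rho)$-flat.

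We prove for $k=-1,\dots,n$:

**(S$_k$)** For every $\eta\in\,]0,1[$ there are $\zeta$ and $A$ with the following property. For every $B\ge2$ there is a $\rho$ such that, in any $(k,\rho)$-flat $\zeta$-chain with times in $[0,B[$, at most $AB^\eta$ of the intervals $[i,i+1[$, $i\in\mathbb Z$, contain a time $t_j$ with $\|h_j\|\le B^{1/\eta}\underline h$.

Statement (S$_{-1}$) is vacuous. Statement (S$_n$) with $B=K$ and Lemma 1 imply the theorem.

Assume (S$_{k-1}$), and let $\eta$ be given. Put $p:=\eta^2/2$, and let $\zeta',A'$ be the constants of (S$_{k-1}$) for the exponent $p$. Fix an integer $D\ge2$ with $A'D^p+1\le D^{\eta/2}$. Let $\rho'$ be the number supplied by (S$_{k-1}$) for $B=D$. Let $\omega>0$ be small in terms of $k,\rho',\beta,\delta$, as required below. Given $B$, put

$$G:=B^{1/\eta},\qquad\zeta:=\min(\omega,\zeta'),\qquad\rho:=\min(\omega,\rho'/G).$$

Note that $\zeta$ does not depend on $B$.

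Consider a chain as in (S$_k$), scaled so that $\underline h=1$. A **node** of level $l\ge0$ is an interval $I=[iD^l,(i+1)D^l[$ containing a time $t_j$ with $\|h_j\|\le G$. Its **children** are the nodes of level $l-1$ inside it. Let $\underline h_I\in[1,G]$ be the least gradient norm in the part of the chain with times in $I$. Call the node **thick** if this part is not $(k-1,\rho')$-flat.

*Claim.* For each level $l$ and each $r\ge1$, at most $A''$ thick nodes have $\underline h_I\in[r,2r]$, where $A''$ depends only on $n,k,\rho',\omega$.

In the proof of the claim, implied constants depend only on $k,\rho',\beta,\delta$. Write $H=b+V$, where $V$ is a linear subspace and $b\perp V$. Then $\|b\|\le1+\rho\le2$. We first show that

$$b^Tu_j\le q+O(\omega)\quad\text{for all }j.\tag{17}$$

If $\|h_j\|>1/\rho$, then $|b^Tu_j|\le2\rho/c$ by (8). Otherwise $\big|h_j^Tb-\|b\|^2\big|\le\rho\|b\|$ and $\|u_j\|\le1/c$. Then (8) with $v=b$ gives $\|b\|^2b^Tu_j\le(q+\rho/c)\|b\|^2$. Since the case $b=0$ is trivial, this proves (17).

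In a thick node with $\underline h_I\in[r,2r]$ we can successively select $y_0,\dots,y_k$ among its vectors $h_j$ such that $\|y_i\|\le2r/\rho'$ and each $y_i$, $i\ge1$, has distance at least $\rho'r$ from the affine hull of its predecessors. We select them with $\|y_i\|\le\underline h_I/\rho'\le1/\rho$, so they lie within distance $\rho$ of $H$.

Suppose there are more than $A''$ such nodes, with $A''$ large enough. By the pigeonhole principle, two of them, $I$ before $I'$, are at least $D^l/\omega$ apart and have selections with $\|y_i-y_i'\|\le\omega r$ for all $i$.

Let $v$ be the average velocity from a point of the chain in $I$ to one in $I'$. By (8), $\|v\|\le1/c$, and the positions within either node differ by at most $D^l/(cr)$. Hence (13) gives

$$y_i^Tv\le1+O(\omega),\qquad(y_i')^Tv\ge1-O(\omega).$$

Let $w$ be the orthogonal projection of $v$ onto $V$. Every $y$ within distance $\rho$ of $H$ satisfies $y^Tv=b^Tv+y^Tw+O(\omega)$. It follows that

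$$\big|y_i^Tw-(1-b^Tv)\big|\le O(\omega)\,(1+r\|w\|)\quad\text{for }i=0,\dots,k.\tag{18}$$

If $k=0$, then $w=0$. If $k\ge1$, the least singular value of the matrix with columns $(y_i-y_0)/r$ is bounded below in terms of $k$ and $\rho'$. These columns lie within $2\omega$ of $V$. For small $\omega$, their projections thus form a basis of $V$ with a comparable least singular value. Taking differences in (18), we get $r\|w\|\le O(\omega)(1+r\|w\|)$.

In both cases, $r\|w\|=O(\omega)$ for small $\omega$. Now (18) gives $1-b^Tv=O(\omega)$. But $v$ is an average of the $u_j$, so (17) gives $1-b^Tv\ge1-q-O(\omega)$. For small $\omega$ this is a contradiction, and the claim follows.

Give each node the weight $\underline h_I^{-p}$, and let $W_l$ be the total weight of level $l$. If $I$ is not thick, (S$_{k-1}$) applies to it after rescaling time. Hence at most $A'D^p$ of its children have least gradient norm at most $D^{1/p}\underline h_I$. Each other child has at most $1/D$ times the weight of $I$. All children together therefore have at most $A'D^p+1\le D^{\eta/2}$ times the weight of $I$.

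Applying the claim to the thick nodes with $r=1,2,4,\dots$, we obtain

$$W_{l-1}\le D^{\eta/2}W_l+\frac{DA''}{1-2^{-p}}.$$

For $l=\lceil\log_DB\rceil$ we have $W_l=1$. Therefore $W_0\le AB^{\eta/2}$ with $A$ independent of $B$. The number of nodes of level 0 is at most $G^pW_0\le AB^\eta$. This proves (S$_k$). □

## 4 Lower complexity bounds in high dimension

We now show that Theorem 3(ii) is sharp and that Theorem 5 fails when the dimension is unrestricted.

### 4.1 From data to functions

The following lemma is a version of the interpolation theorem of Taylor, Hendrickx & Glineur [12]. For the bound on the infimum, cf. Drori & Shamir [6] and Rotaru et al. [11]. We include the short proof.

**Lemma 2** *Given finitely many triples $(x_j,f_j,g_j)$, put*

$$y_j:=Lx_j-g_j,\qquad Q_j(x):=f_j+g_j^T(x-x_j)+\frac L2\|x-x_j\|^2.$$

*Suppose that*

$$Q_j(x_i)-f_i\ge\frac{\|y_i-y_j\|^2}{2(K+1)L}\quad\text{for all }i,j.\tag{19}$$

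*Then some $f$ satisfying (C) has these values and gradients, and $\inf f\ge\min_j\big(f_j-\|g_j\|^2/(2L)\big)$.*

*Proof* For a probability vector $w$, write $\overline y:=\sum w_jy_j$. Define

$$f(x):=\min_w\sum_jw_j\Big(Q_j(x)-\frac{\|y_j-\overline y\|^2}{2(K+1)L}\Big).$$

We have $Q_j(x)=f_j+(\|Lx-y_j\|^2-\|g_j\|^2)/(2L)$, and $\overline y$ minimizes $\sum w_j\|y_j-y\|^2$ over $y$. This gives the lower bound on $f$. Together with (19), it also shows that at $x=x_i$ the minimum is attained by the $i$th unit vector. Hence $f(x_i)=f_i$.

Expanding the squares shows that $\frac L2\|x\|^2-f(x)$ is the convex conjugate of the sum of $\|y\|^2/(2(K+1)L)$ and a polyhedral convex function. It is therefore convex, and its gradient is $(K+1)L$-Lipschitz and equals the optimal $\overline y$. This gives (C) and $\nabla f(x_i)=g_i$. □

A **pattern** consists of vectors $h_k,u_k$ with nonnegative coordinates and numbers $a_k\ge1$, for $0\le k<m$, such that

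$$\delta\|h_k\|\,\|u_k\|=h_k^Tu_k=1/\mu_+,\tag{20}$$

$$h_j^Tu_k\le1/\mu_+\quad\text{for }j\le k,\tag{21}$$

$$\sum_{i\le k<j}a_k(h_j^Tu_k-1)\ge1\quad\text{for }i<j.\tag{22}$$

A pattern describes fast steps on a concave function. A little positive curvature allows us to repeat it.

**Lemma 3** *Let $\delta\le\delta_2$. Suppose that a pattern with $T:=\sum a_k$ satisfies*

$$1\le\|h_k\|\le G,\qquad\|h_{m-1}\|\le G_0,\qquad a_{m-1}\ge T/2.$$

*Then $C_\infty(K)\ge m/(32G_0^2)$ for $K\ge3G^2T/(1-\delta_2)$.*

*Proof* Concatenate $R$ copies of the pattern, placed in disjoint sets of coordinates. For $0\le j<Rm$ put

$$x_j:=\sum_{k<j}a_ku_k,\qquad f_j:=-\sum_{k<j}a_k,\qquad g_j:=-h_j.$$

By (20), all steps satisfy (2) and have $\mu_j=\mu_+$. Let $L:=32G_0^2/T$ and $D_{ij}:=f_j+g_j^T(x_i-x_j)-f_i$. We distinguish three cases.

- If $i>j$, then $D_{ij}=\sum_{j\le k<i}a_k(1-h_j^Tu_k)\ge1-\delta_2$ by (21).
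- If $i<j$ belong to the same copy, then $D_{ij}\ge1$ by (22).
- If $i$ lies $r\ge1$ copies before $j$, then $D_{ij}\ge-rT$ by (22). The path from $x_i$ to $x_j$ contains the last steps of $r$ copies. Since $c\le1$, each has length at least $T/(2G_0)$. As all steps have nonnegative coordinates, $\frac L4\|x_i-x_j\|^2\ge2rT$.

In all cases with $i\ne j$ we obtain

$$Q_j(x_i)-f_i\ge1-\delta_2+\frac L4\|x_i-x_j\|^2.$$

The right hand side of (19) is at most $\frac L{K+1}\|x_i-x_j\|^2+\frac{4G^2}{(K+1)L}$. So (19) holds for the stated $K$. Lemma 2 yields a run with $N=Rm-1$, $\varepsilon=1$ and $\Delta\le RT+G^2/(2L)$. Now let $R\to\infty$. □

### 4.2 Nested patterns

**Theorem 6** *(i) If $\delta=\delta_2$, then $C_\infty(K)=\Omega(\log K/\log\log K)$.*

*(ii) If $\delta<\delta_2$, then $C_\infty(K)=\Omega(K^{\sigma_1})$ for some $\sigma_1>0$.*

*Proof* Let $h_0,e_0,e_1,\dots$ be distinct coordinate unit vectors. Each step turns into a new coordinate. Given $h_k$ in the span of $h_0,e_0,\dots,e_{k-1}$, put

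$$z_k:=h_k+\sqrt{\delta^{-2}-1}\,\|h_k\|e_k,\qquad u_k:=\frac{z_k}{\mu_+\|h_k\|^2}.$$

Then $\|z_k\|=\|h_k\|/\delta$ and (20) holds. Condition (21) becomes

$$h_j^Th_k\le\|h_k\|^2\quad\text{for }j\le k.\tag{23}$$

(i) Put $h_{k+1}:=(1+1/m)\delta z_k$ and $a_k:=(3m)^{k+1}$. The norms $\|h_k\|=(1+1/m)^k$ increase and lie in $[1,3]$, so (23) holds. Since $h_j^Tu_{j-1}=1+1/m$ and all inner products are nonnegative, the sum in (22) is at least

$$\frac{a_{j-1}}m-\frac{a_{j-1}}{3m-1}\ge\frac{a_{j-1}}{2m}\ge1.$$

Lemma 3 applies with $G=G_0=3$ and $T\le2(3m)^m$. This allows $m$ to be of order $\log K/\log\log K$.

(ii) Choose $\eta\in\,]0,1]$ such that $\overline\mu:=(1+\eta)\mu_+<1/\delta$. Put

$$\chi:=\overline\mu^2\delta^2<1,\qquad Z:=\frac2{1-\chi},\qquad\Lambda:=\frac4\eta.$$

*Steps with a base.* Let $b\ne0$ be orthogonal to $h_k-b$ and to $e_k$. A **step with base $b$** defines

$$h_{k+1}:=(1-\theta_k)b+\theta_kz_k,\qquad\theta_k:=\frac{\overline\mu\|h_k\|^2-\|b\|^2}{\delta^{-2}\|h_k\|^2-\|b\|^2}.$$

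The denominator equals $\|z_k-b\|^2$, and $0<\theta_k\le\overline\mu\delta^2<1$. Since $z_k-b\perp b$, we find

$$h_{k+1}^Tu_k=1+\eta,\tag{24}$$

$$\|h_{k+1}\|^2=(1-\theta_k)\|b\|^2+\theta_k\overline\mu\|h_k\|^2\le\|b\|^2+\chi\|h_k\|^2.\tag{25}$$

Thus such steps shrink a large gradient. This is where $\delta<\delta_2$ is used.

Fix an integer $S\ge2$ with $\chi^{S-1}Z\le\frac12$. A **group** consists of $S$ consecutive steps with the same base $b$. By (25), a group starting with $\|h\|^2\le Z^2\|b\|^2$ keeps this bound. Its last step both starts and ends with $\|h\|^2\le Z\|b\|^2$.

*Blocks.* A **block** of depth 0 has no steps. A block of depth $d\ge1$ starting at the index $k_0$ has the base $b:=h_{k_0}$ and consists of

$$\text{group},\quad\text{block of depth }d-1,\quad\text{group},\quad\text{block of depth }d-1,\quad\text{group}.$$

The three groups use the base $b$. Their $J:=3S$ steps are the **own steps** of the block, and the $i$th of them is given $a_k:=\Lambda^{(d-1)J+i}$.

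We show by induction on $d$ that a block with the steps $k_0\le k<k_1$ has the following properties.

- (a) For $k_0\le j\le k_1$, the vector $h_j-b$ lies in the span of $e_{k_0},\dots,e_{j-1}$. Hence it is orthogonal to $b$ and to all $u_k$ with $k<k_0$.
- (b) For these $j$ we have $\|b\|^2\le\|h_j\|^2\le Z^{d+1}\|b\|^2$. Moreover, $\|h_{k_1}\|^2\le Z\|b\|^2$.
- (c) Every own step $k$ satisfies $\sum_{k_0\le i<k}a_i\le3a_k/\Lambda$. The sum over the whole block is at most $2\Lambda^{dJ}$.
- (d) Condition (22) holds for $k_0\le i<j\le k_1$.

These are trivial for $d=0$. Property (a) follows from the definitions, and it shows that all steps are well defined.

For (b), each subblock starts after a group, hence with squared norm at most $Z\|b\|^2$. By induction it stays below $Z^{d+1}\|b\|^2$ and ends below $Z^2\|b\|^2$, as the next group requires.

For (c), the sum is empty if $k$ is the first own step. Otherwise the earlier own steps contribute at most $\frac43a_k/\Lambda$, and the two subblocks at most $4\Lambda^{(d-1)J}\le a_k/\Lambda$. Applying this to the last step bounds the whole sum.

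For (d), let $k$ be the last own step with $k<j$. Either $j=k+1$, or $j$ is an index of the subblock starting at $k+1$, possibly its final one. If $i>k$, the induction hypothesis applies. If $i\le k$, split the sum in (22) at $k$:

- The terms after $k$ have a nonnegative sum, by induction.
- The term $k$ equals $\eta a_k$, by (24) and property (a) of the subblock.
- The terms before $k$ add up to at least $-3a_k/\Lambda$, by (c) and since all coordinates are nonnegative.

The total is at least $a_k/\Lambda\ge1$. This completes the induction.

Now take a block of depth $d\ge1$ starting at $k_0=0$. We verify (23) by induction on $k$. Suppose that step $k$ has the base $b=h_l$, and let $j\le k$. Then $h_j^Tb\le\|b\|^2$, by induction if $j\le l$ and by (a) otherwise. Also $h_j^Tz_k=h_j^Th_k\le\|h_k\|^2$. Hence (25) gives

$$h_j^Th_{k+1}\le(1-\theta_k)\|b\|^2+\theta_k\|h_k\|^2\le\|h_{k+1}\|^2.$$

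The block is therefore a pattern with $m\ge2^d$ steps. Lemma 3 applies with $G^2=Z^{d+1}$, $G_0^2=Z$ and $T\le2\Lambda^{dJ}=2a_{m-1}$. Taking $d$ as large as $K$ permits proves the claim with

$$\sigma_1=\frac{\log2}{\log(Z\Lambda^J)}.\qquad\square$$

## 5 Consequences for `CLS`

For a search direction $p$ and $\nu=-g^Tp$, condition (5) of [10] confines $\alpha_{\rm init}\|p\|^2/\nu$ to an interval $[\kappa,\lambda]$. Apart from this, [10, Theorem 4] allows arbitrary initial step sizes, and the iteration bound in its proof does not involve $\kappa$ or $\lambda$.

In the examples of Theorems 1 and 6, all steps are fast and $a_j=O(\varepsilon^2/L)$. By (C) and (2),

$$\frac{2(\mu_+-1)}{KL}\le\frac{\|s_j\|^2}{-g_j^Ts_j}\le\frac{a_j}{\delta^2\varepsilon^2}=O(1/L).$$

Suppose that $\kappa\le2(\mu_+-1)/(KL)$ and that $\lambda L$ exceeds a constant depending on $\beta$ and $\delta$. Then the examples are runs of `CLS` with $p=s_j$ and $\alpha_{\rm init}=1$, and each line search stops after one function value. The cost lies entirely in the number of iterations.

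A larger $\kappa$ limits this cost. By (C), every interpolation step of `CLS` has $\alpha\|p\|^2/\nu\ge1/L$. Extrapolation, geometric means and the restriction to $\alpha_{\max}$ do not go below all earlier trial steps. Hence every trial step has $\alpha\|p\|^2/\nu\ge\min(\kappa,1/L)$, and a fast step returned by `CLS` satisfies

$$a_j\ge\min(\kappa,1/L)\,\delta^2\|g_j\|^2.$$

Section 3 uses $K$ only through Proposition 1(i). For runs generated by `CLS`, its upper bounds therefore also hold with $K$ replaced by $\max(1,1/(\kappa L))$. The lower safeguard on the initial step, introduced in [10] for counting function values, thus also limits the influence of negative curvature on the number of gradients.
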